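# NEWTON'S METHOD FOR THE QUADRATIC PENALTY FUNCTION CAN TAKE EXPONENTIALLY MANY STEPS ON A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng's path-following algorithm for linear programming combines a quadratic and a logarithmic penalty. Without the logarithmic term, it leaves a convex piecewise quadratic function, whose minimization by Newton's method is the core of finite Newton and augmented Lagrangian algorithms. It is shown that this method is not polynomial. For every $n\ge7$, a feasible system of $3n-3$ inequalities in $n$ variables, with integer data of $O(n^2)$ bits each, is constructed on which the method, started at the origin, retains at least a third of its initial squared violation for $2^{n-2}$ steps. The bound holds for exact line search, for Armijo backtracking, and for every monotone rule that does no worse than the unit step whenever that step violates no new constraint. With a zero objective, it holds for every sequence of penalty parameters. Bounded objective terms, proximal terms, regularization, and solution errors are allowed. Exponential bounds follow for the first subproblem of the method of multipliers and for Huber regression.

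**Key words.** linear program, quadratic penalty function, semismooth Newton method, line search, method of multipliers, lower bound

**AMS subject classifications.** 90C05, 90C60, 49M15

## 1. Introduction.

Consider the linear program

$$(\mathcal D)\qquad \text{minimize } -b^Tp\quad\text{subject to } A^Tp\le c,$$

where $A$ is an $n\times m$ matrix. Building on work of Setiono [Set89], Tseng [Tse93] introduced a slack vector $t>0$ and applied Newton's method to

$$\frac12\|c-t-A^Tp\|^2-\epsilon\gamma\sum_{j=1}^m\ln(t_j)-\epsilon b^Tp, \tag{1.1}$$

while driving $\epsilon$ and $\gamma$ to zero. He proved linear convergence for nondegenerate problems from a suitable starting point, and he attributed the success of the analysis to special properties of the two penalty functions [Tse93, Note 1]. The role of the logarithm is now well understood [Ren88], [NeN94]. Polynomial bounds are also known for methods that combine it with quadratic terms [NeV04], [DDLZ26].

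It is the quadratic penalty, however, that removes the need for a feasible starting point, and one may ask whether it can do the whole job. Setting $\gamma=0$ in (1.1) and minimizing over $t\ge0$ leaves

$$\frac12\|[A^Tp-c]_+\|^2-\epsilon b^Tp. \tag{1.2}$$

Newton's method with a line search for such functions is called the generalized, semismooth, or finite Newton method. It is used for linear inequalities [Han80], robust regression [MaN90], classification [Man02], [KeD05], and linear programming [Man04]. It is also the inner iteration of current augmented Lagrangian algorithms [LST20], [HTP22]. Finite termination has been proved in many settings (see [Han80], [MaN90], [Sun97], [Man02]), and the observed number of steps is usually small. We know of neither a polynomial upper bound nor a superpolynomial lower bound on this number.

We prove an exponential lower bound (Theorem 3.4). The example has data of polynomial size and a bounded feasible set with nonempty interior, and every Newton matrix encountered is nonsingular. The iterates are not required to stay near any path. Their step lengths need only not increase the penalty function and, when the unit step violates no new constraint, be at least as good as that step. If $b=0$, the penalty parameters may be chosen arbitrarily. Thus neither a better schedule for $\epsilon$ nor a more accurate line search can take the place of the logarithmic term.

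Several related lower bounds are known. Exponential bounds hold for pivoting methods [KlM72], [Mur78] and for Wolfe's algorithm [DHR20]. In those methods a prescribed rule selects the next constraint, whereas a Newton step can add and drop many constraints at once. Quadratically regularized problems can have solution paths with exponentially many pieces [GJM12], [MaY12], but Newton's method is free to skip those pieces. The bound for policy iteration [Fea10] concerns undamped Newton steps for a nonsymmetric equation. The bound in [DFG19] concerns a Newton method with a line search for complementarity problems, and is linear in the dimension. The bound in [ABGJ18] for logarithmic barrier methods uses data of exponential size.

Our example is built on an iterated folding map, a familiar device in deformed products [KlM72], [AmZ99] and polyhedral approximation [BeN01]. The new part is a choice of weights and auxiliary constraints that prevents Newton's method from cutting across the folds.

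Section 2 specifies the algorithm. Section 3 gives the example and the proof, §4 draws consequences, and §5 states what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ is the componentwise positive part, and $A_j$ is the $j$th column of $A$. All computations are in exact arithmetic.

## 2. Algorithm description.

The following scheme, which we call the GN (Generalized Newton) Algorithm, includes the usual variants of the method.

**GN Algorithm**

**Iteration $k$** ($k=0,1,\dots$). Given $p^k$, choose $\epsilon^k>0$ with $\epsilon^k\|b\|\le1$, a number $\beta^k\in[0,1]$, and a point $q^k\in\{p^0,\dots,p^k\}$. Let

$$F_k(p)=\frac12\|[A^Tp-c]_+\|^2-\epsilon^kb^Tp+\frac{\beta^k}2\|p-q^k\|^2 .$$

Choose an index set $S$ with

$$\{j\mid A_j^Tp^k>c_j\}\subseteq S\subseteq\{j\mid A_j^Tp^k\ge c_j\},$$

and let $H^k=\sum_{j\in S}A_jA_j^T+\beta^kI$. Find $\Delta$ with

$$\|H^k\Delta+\nabla F_k(p^k)\|\le1+\|\Delta\|. \tag{2.1}$$

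Set $p^{k+1}=p^k+\alpha\Delta$, where $\alpha>0$ is any number such that

$$F_k(p^{k+1})\le F_k(p^k), \tag{2.2}$$

$$F_k(p^{k+1})\le F_k(p^k+\Delta)\quad\text{if } A_j^T(p^k+\Delta)\le c_j \text{ for all } j\notin S. \tag{2.3}$$

*Note* 1. The choices may depend on the whole problem and on the history of the run. Taking $\beta^k=0$ gives (1.2). If $b=0$, there is no restriction on $\epsilon^k$.

*Note* 2. Condition (2.1) admits the exact Newton direction. It also admits any solution, with residual norm at most 1, of

$$(H^k+E)\Delta=-\nabla F_k(p^k),\qquad 0\preceq E\preceq I .$$

*Note* 3. Exact line search, over $\alpha\ge0$ or over $[0,1]$, satisfies (2.2) and (2.3). To treat backtracking, suppose that $\Delta$ solves the system in Note 2, or is a conjugate gradient iterate for it started from zero. Then $\Delta^TH^k\Delta\le-\nabla F_k(p^k)^T\Delta$. In the situation of (2.3), it follows that

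$$F_k(p^k+\Delta)\le F_k(p^k)+\nabla F_k(p^k)^T\Delta+\tfrac12\Delta^TH^k\Delta\le F_k(p^k)+\tfrac12\nabla F_k(p^k)^T\Delta .$$

Hence Armijo backtracking from $\alpha=1$, with any sufficient decrease constant in $(0,\frac12]$, accepts the unit step and satisfies both conditions.

## 3. An exponential lower bound.

### 3.1. The linear program.

Let $N=n-2\ge5$ and $\Theta=2^{\kappa N}$, where $\kappa$ is a sufficiently large absolute integer constant. We write $\mathcal O(a)$ for a quantity of absolute value at most $2^{CN}a$, where $C$ is an absolute constant that does not depend on $\kappa$. Thus $\mathcal O(1/\Theta)$ is smaller than any fixed power of $2^{-N}$ once $\kappa$ is large. The finitely many comparisons of this kind made below determine $\kappa$. Put

$$\sigma_l=\Theta^{2(N-l)+4},\qquad M=\sigma_1^2,\qquad \rho_l=M^{-4}\Theta^{-2l},\qquad l=1,\dots,N .$$

The variables are $v=(v_0,v_1,\dots,v_N,y)$. Let $u_l=v_{l-1}$ for $1\le l<N$, let $u_N=v_{N-1}+y$, and let

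$$r_l^\pm(v)=\pm2u_l-1-v_l .$$

The constraints are

$$\begin{aligned}
\sqrt{\sigma_l}\;r_l^\pm(v)&\le0,\quad l=1,\dots,N &&\text{(the floors of level } l),\\
\sqrt{\rho_l}\,\big(v_l+M(3-v_0)\big)&\le0,\quad l=1,\dots,N &&\text{(the ceilings)},\\
2-v_0\pm\Theta y&\le0 &&\text{(the drivers)},\\
v_0-5&\le0 .
\end{aligned}\tag{3.1}$$

Let $f(v)$ be half the sum of the squared positive parts of the left-hand sides.

To obtain $A$ and $c$, multiply every inequality by $M^8$ and substitute $v=v^0+p$, where

$$v^0=(-1,1,\dots,1,0).$$

This gives $m=3n-3$ inequalities with integer data of $O(n^2)$ bits and at most three variables each. Moreover, $\frac12\|[A^Tp-c]_+\|^2=M^{16}f(v)$, and $f(v^0)\le9.1$.

The point with $v_0=4$, $v_l=4\cdot3^l$, $y=0$ is strictly feasible. The feasible set is bounded, since on it $2\le v_0\le5$, $\Theta|y|\le3$, and $-1\le v_l\le2M$.

The floors say that $v_l\ge T(u_l)$, where $T(z)=2|z|-1$. The drivers will push $v_0$ to the right, while the ceilings press each $v_l$ weakly onto its floors. We shall show that the iterates stay close to the curve $(z,T(z),\dots,T^N(z),0)$, where $T^l$ is the $l$-fold composition, and that they pass its breakpoints one at a time.

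Let $\omega=2^{1-N}$ and $z_i=-1+i\omega$. For $0<i<2^N$, let $\lambda(i)$ be the level $l$ for which $i$ is an odd multiple of $2^{N-l}$, and put $\lambda(0)=0$. Thus $\lambda(i)=N$ exactly when $i$ is odd. On $[-1,1]$, the function $T^{l-1}$ takes values in $[-1,1]$, has slopes $\pm2^{l-1}$, and vanishes exactly at the points $z_i$ with $\lambda(i)=l$.

Fix $i\le2^N-2$. Let $s_l$ be the sign of $T^{l-1}$ on $(z_i,z_{i+1})$, and define affine functions by

$$Q_0(z)=z,\qquad Q_l=2s_lQ_{l-1}-1 .$$

Then $Q_l=T^l$ on $[z_i,z_{i+1}]$, and

$$\begin{aligned}
s_lQ_{l-1}(z)&=2^{l-1}(z-z_i) &&\text{if } l=\lambda(i),\\
s_lQ_{l-1}(z)&=2^{l-1}(z_{i+1}-z) &&\text{if } l=\lambda(i+1),\\
s_lQ_{l-1}(z_h)&\ge\omega &&\text{if } h\in\{i,i+1\},\ l\ne\lambda(h).
\end{aligned}\tag{3.2}$$

When $i$ increases by one, only the sign $s_{\lambda(i+1)}$ changes.

We call the floor with sign $s_l$ the *supporting* floor of level $l$ and the other one the *opposite* floor. Their residuals are

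$$r_l=r_l^{s_l},\qquad \bar r_l=r_l^{-s_l}=r_l-4s_lu_l .$$

Since $v_l=2s_lu_l-1-r_l$, at any point where $y$ and all the $r_l$ are $\mathcal O(\Theta^{-2})$ we have

$$v_l=Q_l(v_0)+\mathcal O(\Theta^{-2}),\qquad \bar r_l=-4s_lQ_{l-1}(v_0)+\mathcal O(\Theta^{-2}). \tag{3.3}$$

### 3.2. Analyzing a Newton step.

Call an iterate $v$ *regular* if $f(v)\le10$, $v_0\le1$, $\Theta|y|<1$, and $v$ and all earlier iterates have all coordinates in $[-2,2]$. At a regular iterate, $S$ contains the drivers and the ceilings but not the last constraint of (3.1). The quadratic that agrees with $f$ to first order at $v$ and has the Hessian determined by $S$ is therefore

$$g=(2-v_0)^2+\Theta^2y^2+\frac12\sum_l\rho_l\big(v_l+M(3-v_0)\big)^2+\frac12\sum_{\text{floors in }S}\sigma_l(r_l^\pm)^2 .$$

Let $\hat v=v+\Delta$ and $e=\nabla g(\hat v)$. Define the *multiplier* of a floor by $x_l^\pm=\sigma_lr_l^\pm(\hat v)$ if the floor is in $S$, and by $x_l^\pm=0$ otherwise. Put

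$$\xi_l=x_l^++x_l^-,\qquad \zeta_l=x_l^+-x_l^-,\qquad \zeta_{N+1}=0,\qquad w_l=\rho_l\big(\hat v_l+M(3-\hat v_0)\big).$$

**Lemma 3.1.** *At a regular iterate the following hold.*

(a) *$\nabla^2g$ is positive definite, $\|\Delta\|\le M^3$, $\|e\|\le M^{-12}$, and $g(\hat v)\le11$.*

(b) *If $0\le\tau\le\min\{\alpha,2\}$, then $f(v+\tau\Delta)\le f(v)+\tau M^{-9}$, and every floor outside $S$ satisfies*

$$\sigma_l\,[r_l^\pm(v+\tau\Delta)]_+^2\le44\tau. \tag{3.4}$$

(c) *If $\hat v$ satisfies all constraints outside $S$, and $d=\min\{\alpha-1,1\}$, then $f(\hat v+d\Delta)\le f(\hat v)+|d|M^{-9}$.*

(d) *We have $|w_l|\le M^{-2}$ and*

$$\xi_l=w_l-e_l+2\zeta_{l+1},\qquad \zeta_1=2-\hat v_0+\mathcal O(1/M),\qquad \Theta^2\hat y=-\zeta_N+\mathcal O(M^{-2}). \tag{3.5}$$

*Proof.* (a) Write $M^{-16}F_k=f+\chi$ and $H=\nabla^2g$. The restrictions on $\epsilon^k$, $\beta^k$, and $q^k$ give

$$\|\nabla\chi(v+\tau\Delta)\|\le M^{-16}(\mathcal O(1)+\tau\|\Delta\|)\qquad\forall\tau\ge0. \tag{3.6}$$

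By (2.1), the vector $e=\nabla f(v)+H\Delta$ then satisfies $\|e\|\le M^{-16}(\mathcal O(1)+2\|\Delta\|)$.

For any vector $\Delta$, the drivers and ceilings alone give

$$\Delta^TH\Delta\ge2\Delta_0^2+2\Theta^2\Delta_y^2+\sum_l\rho_l\left(\tfrac12\Delta_l^2-M^2\Delta_0^2\right)\ge M^{-5}\|\Delta\|^2 .$$

Also,

$$0\le g(\hat v)=f(v)-\tfrac12\Delta^TH\Delta+e^T\Delta .$$

Since $f(v)\le10$, these relations imply $\|\Delta\|\le M^3$. Hence $\|e\|\le M^{-12}$, $|e^T\Delta|\le M^{-9}$, and $g(\hat v)\le11$. They also give

$$-\nabla f(v)^T\Delta=\Delta^TH\Delta-e^T\Delta\le21. \tag{3.7}$$

(b) By (3.6), the slope of $\tau\mapsto\chi(v+\tau\Delta)$ on $[0,2]$ is at most $M^{-9}$ in absolute value. The first claim thus follows from (2.2) and the convexity of $F_k$. The term of $f$ belonging to a floor outside $S$ has value and gradient zero at $v$. By convexity of the remaining terms,

$$f(v+\tau\Delta)\ge f(v)+\tau\nabla f(v)^T\Delta+\tfrac12\sigma_l[r_l^\pm(v+\tau\Delta)]_+^2 .$$

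With (3.7), this proves (3.4).

(c) This follows from (2.3), the convexity of $F_k$, and the same bound on the slope of $\chi$.

(d) Since $g(\hat v)\le11$, we have $w_l^2\le22\rho_l\le M^{-4}$. The components of $\nabla g(\hat v)=e$ are

$$w_l-\xi_l+2\zeta_{l+1}=e_l,\qquad -2(2-\hat v_0)-M\sum_lw_l+2\zeta_1=e_0,\qquad 2\Theta^2\hat y+2\zeta_N=e_y ,$$

and (3.5) follows. □

Call a level *attached* if its supporting floor is in $S$, and *free* otherwise.

**Lemma 3.2.** *Suppose that $v$ is regular and $S$ contains no opposite floor. Then $\hat v_0=2+\mathcal O(1/M)$, $\hat y=\mathcal O(M^{-2})$, and $r_l(\hat v)=\mathcal O(M^{-2})$ for every attached level $l$. In addition, the following hold.*

(a) *If all levels are attached, then $r_l(\hat v)>0$ for all $l$.*

(b) *If $j$ is the first free level, then $r_j(\hat v)\ge M/2$, $\Delta_l=\mathcal O(1)$ for $l<j$, and $\Delta_l=\mathcal O(M)$ for all $l$.*

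*Proof.* Here $\zeta_l=s_l\xi_l$. Applying (3.5) for $l=N,N-1,\dots,1$ gives $\xi_l=\mathcal O(M^{-2})$, which proves the first three estimates. In particular,

$$|\hat v_l|\le2|\hat v_{l-1}|+2\qquad\text{for every attached } l. \tag{3.8}$$

Let $\mu=\max\{M,|\hat v_1|,\dots,|\hat v_N|\}$. Since $M(3-\hat v_0)=M+\mathcal O(1)$, we have $|w_l-e_l|\le4\rho_l\mu$. The same backward recursion now gives $\xi_l=\mathcal O(\rho_l\mu)$. Substituting this bound for $\xi_{l+1}$ in (3.5), and using $\rho_{l+1}=\Theta^{-2}\rho_l$, we obtain

$$\xi_l=\rho_l\big(\hat v_l+M+\mathcal O(\Theta^{-2}\mu)\big). \tag{3.9}$$

At a free level $\xi_l=0$, so $\hat v_l=-M+\mathcal O(\Theta^{-2}\mu)$. Together with (3.8), this gives $\mu=\mathcal O(M+\Theta^{-2}\mu)$, and hence $\mu=\mathcal O(M)$.

By (3.8), $\hat v_l=\mathcal O(1)$ whenever none of the levels $1,\dots,l$ is free. In case (a), (3.9) therefore gives $\xi_l>0$. In case (b), $u_j(\hat v)=\mathcal O(1)$ and $\hat v_j=-M(1+\mathcal O(\Theta^{-2}))$, so $r_j(\hat v)\ge M/2$. The bounds on $\Delta$ follow because $v$ is regular. □

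### 3.3. Passing one breakpoint.

Using the signs of the interval $(z_i,z_{i+1})$, call an iterate *$i$-ready* if it satisfies the following conditions.

(R1) $|v_0-z_i|\le1/\Theta$, and $\sigma_l|r_l|\le4$ for all $l$.

(R2) If $i\ge1$ and $l=\lambda(i)$, then $\sigma_lr_l\ge2^{-N-1}$ and $\sigma_l\bar r_l\le-2^{-N}$.

(R3) If $i$ is odd, then $2^{1-N}\le\Theta^2|y|\le1$. If $i$ is even, then $\Theta^2|y|\le1/\Theta$.

The starting point $v^0$ is $0$-ready, with all $r_l=0$.

We distinguish three kinds of steps. A step is *falling* if $S$ contains no opposite floor and some level is free. It is *sliding* if $S$ contains no opposite floor and all levels are attached. It is *turning* if all levels are attached and the only opposite floor in $S$ is that of level $\lambda(i+1)$.

The next lemma says that nothing else occurs. The decreasing weights $\sigma_l$ are needed for the falling steps: they keep a level that falls from undoing the preceding turn. The variable $y$ is needed for the turning steps: it keeps the line search from running far past the unit step.

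**Lemma 3.3.** *Consider only the first $2^N$ steps of a run started at $v^0$. Suppose that an $i$-ready iterate with $i\le2^{N-1}$ has been reached through regular iterates and step lengths less than $2$. Then, for as long as these $2^N$ steps last, the run continues with zero or more falling steps, one or more sliding steps, and one turning step, which produces an $(i+1)$-ready iterate. These steps have $\alpha<2$. The iterates are regular and satisfy*

$$v_0\le z_{i+1}+1/\Theta,\qquad |v_l|\le1.05\quad(l=0,\dots,N). \tag{3.10}$$

*Proof.* We show below that each step has $\alpha<2$ and preserves

$$\sigma_l|r_l|\le5,\qquad \Theta^2|y|\le2,\qquad z_i-2/\Theta\le v_0\le z_{i+1}+1/\Theta , \tag{3.11}$$

where the signs are updated after the turning step. By Lemma 3.1(b), $f$ then stays below $f(v^0)+2^{N+1}M^{-9}\le10$. With (3.3), this gives regularity and (3.10), so we do not mention them again.

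*Falling steps.* At the $i$-ready iterate, all opposite floors are strictly satisfied. For level $\lambda(i)$ this is (R2), and for the other levels it follows from (3.2) and (3.3).

Consider a falling step from a point satisfying (3.11), and let $j$ be the first free level. By Lemma 3.2(b),

$$r_j(v+\tau\Delta)\ge r_j(v)+\tau M/2\qquad\forall\tau\ge0 .$$

Take $\tau=\min\{\alpha,2\}$. Either $\tau M/4\le|r_j(v)|\le5/\sigma_j$, or (3.4) gives $\sigma_j(\tau M/4)^2\le44\tau$. In both cases $\tau<2$, so that

$$\alpha=\tau=\mathcal O\big(1/(\sigma_jM)\big).$$

Lemma 3.2 now gives the following effects of the step.

- The coordinates $v_0$ and $y$, the $u_l$ with $l\le j$, and the $r_l$ of attached levels change by $\mathcal O(1/M)$.
- The $u_l$ and $r_l$ with $l>j$ change by $\mathcal O(1/\sigma_j)$, which is $\mathcal O(\Theta^{-2}/\sigma_l)$.
- The residual $r_j$, which was nonpositive, increases. By (3.4), its new value is at most $\mathcal O(1/(\sigma_j\sqrt M))$.

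Thus, for every $l$, the quantity $\sigma_lu_l$ changes by $\mathcal O(\Theta^{-2})$, and $\sigma_l|r_l|$ grows by at most $\mathcal O(\Theta^{-2})$. If $l$ is attached, $\sigma_lr_l$ changes by $\mathcal O(\Theta^{-2})$.

There are at most $2^N$ steps, so the accumulated changes obey bounds of the same form. By induction, (3.11) persists, and $v_0$ and $y$ stay within $\mathcal O(1/M)$ of their values at the $i$-ready iterate.

If $i\ge1$, then (R2) shows that level $\lambda(i)$ stays attached and that $\bar r_{\lambda(i)}=r_{\lambda(i)}-4s_{\lambda(i)}u_{\lambda(i)}$ stays negative. The other opposite floors remain strictly satisfied by (3.2) and (3.3). Hence falling steps continue until all levels are attached, and the next step is sliding.

*Sliding steps.* Write $\lambda=\lambda(i+1)$, and take $\tau=\min\{\alpha,1\}$ in a sliding step. At $v+\tau\Delta$, each $r_l$ and $y$ is a convex combination of its values at $v$ and $\hat v$. By Lemma 3.2, we therefore have $0<r_l\le5/\sigma_l$ and $\Theta^2|y|\le2$ there. So (3.2) and (3.3) give, at that point,

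$$\bar r_\lambda=2^{\lambda+1}(v_0-z_{i+1})+\mathcal O(\Theta^{-2}). \tag{3.12}$$

By (3.4) and $\sigma_\lambda\ge\Theta^4$, we have $[\bar r_\lambda]_+=\mathcal O(\Theta^{-2})$. Hence $v_0\le z_{i+1}+\mathcal O(\Theta^{-2})$ at $v+\tau\Delta$. Since $\hat v_0=2+\mathcal O(1/M)$, it follows that $\tau<1$ and $\alpha=\tau$. The coordinate $v_0$ increases by at least $\alpha$. Thus (3.11) persists and all levels remain attached.

The opposite floors of the levels other than $\lambda(i)$ and $\lambda$ remain strictly satisfied, by (3.2) and (3.3). If $i\ge1$, that of level $\lambda(i)$ is strictly satisfied at $v$ and, by the same formulas, at $\hat v$. It is therefore strictly satisfied at the new iterate. Hence the next step is sliding or turning.

The sliding steps increase $v_0$ by at most $\omega+3/\Theta\le0.1$ in all, so their lengths sum to at most $0.1$. Each one replaces $y$ by $(1-\alpha)y+\mathcal O(M^{-2})$. If $y'$ is the value of $y$ at the $i$-ready iterate, then at the start of the turning step

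$$y=\vartheta y'+\mathcal O(1/M)\qquad\text{for some }\vartheta\in[0.9,1]. \tag{3.13}$$

At that point $\bar r_\lambda\ge0$, so (3.12) also gives $v_0=z_{i+1}+\mathcal O(\Theta^{-2})$.

*The turning direction.* Put $\varphi=2-\hat v_0$. Since $g(\hat v)\le11$, we have $|\varphi|\le4$. For $l\ne\lambda$ we have $\zeta_l=s_l\xi_l$. Applying (3.5) backward from $l=N$ gives

$$\xi_l=\mathcal O(M^{-2})\qquad\text{for } l\ge\lambda .$$

Applying it forward from $l=1$ gives

$$\zeta_l=2^{1-l}s_1\cdots s_{l-1}\,\varphi+\mathcal O(1/M)\qquad\text{for } l\le\lambda .$$

The slope of $s_\lambda Q_{\lambda-1}$ is $2^{\lambda-1}s_1\cdots s_\lambda$, and it is negative by (3.2). Thus $s_1\cdots s_{\lambda-1}=-s_\lambda$. Using $x_\lambda^\pm=(\xi_\lambda\pm\zeta_\lambda)/2$, we obtain

$$\begin{aligned}
&\sigma_\lambda r_\lambda(\hat v)=-2^{-\lambda}\varphi+\mathcal O(1/M),\qquad \sigma_\lambda\bar r_\lambda(\hat v)=2^{-\lambda}\varphi+\mathcal O(1/M),\\
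&\sigma_l|r_l(\hat v)|\le|\varphi|+\mathcal O(1/M)\quad(l<\lambda),\qquad \sigma_lr_l(\hat v)=\mathcal O(M^{-2})\quad(l>\lambda).
\end{aligned}\tag{3.14}$$

The last equation of (3.5) gives

$$\Theta^2|\hat y|=\begin{cases}2^{1-N}|\varphi|+\mathcal O(1/M)&\text{if }\lambda=N,\\ \mathcal O(M^{-2})&\text{if }\lambda<N.\end{cases} \tag{3.15}$$

Therefore (3.3) and (3.12) apply at $\hat v$, and they show that $\hat v_0=z_{i+1}+\mathcal O(\Theta^{-2})$. This has three consequences:

- $1.9\le\varphi\le3$;
- every component of $\Delta$ is $\mathcal O(\Theta^{-2})$;
- by (3.2), $\hat v$ satisfies every constraint outside $S$.

Finally, $\lambda=N$ exactly when $i$ is even. Comparing (3.15) with (R3) and (3.13), we find in both cases that

$$\Theta^2|\Delta_y|\ge2^{-N}. \tag{3.16}$$

*The turning step length.* Let $d=\min\{\alpha-1,1\}$. For a floor in $S$, let $\hat r$ be its residual at $\hat v$, let $\eta$ be the change in its residual from $v$ to $\hat v$, and let $\sigma$ be its weight. Define

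$$B(\hat r,a)=\tfrac12[\hat r+a]_+^2-\tfrac12[\hat r]_+^2-[\hat r]_+a\ge0 .$$

The drivers and ceilings are violated on the segment from $\hat v$ to $\hat v+d\Delta$. Their contribution to $f$ there is a quadratic, whose second derivative $K$ in the direction $\Delta$ satisfies, by (3.16),

$$K\ge2\Theta^2\Delta_y^2\ge4^{-N}\Theta^{-2}.$$

The constraints outside $S$ contribute nothing at $\hat v$. Using $\nabla g(\hat v)=e$, we therefore get

$$f(\hat v+d\Delta)-f(\hat v)\ge\tfrac12Kd^2+d\,e^T\Delta+\sum_{\text{floors in }S}\sigma\big(B(\hat r,d\eta)+[-\hat r]_+\,d\eta\big).$$

Let $\hat r_*$ and $\eta_*$ refer to the opposite floor of level $\lambda$. By Lemma 3.1(a) and (c),

$$\tfrac12Kd^2+\sigma_\lambda B(\hat r_*,d\eta_*)\le|d|R,\qquad R=2M^{-9}+\sum_{\text{floors in }S}\sigma[-\hat r]_+|\eta| . \tag{3.17}$$

By (3.14), $\hat r_*\ge2^{-N}/\sigma_\lambda>0$, so only supporting floors contribute to $R$. For the supporting floor of level $l$, (3.11) and (3.14) give $|\eta|\le9/\sigma_l$. Hence the levels $l\le\lambda$ contribute $\mathcal O(1/\sigma_\lambda)$ and the others contribute $\mathcal O(M^{-2})$. Thus $R=\mathcal O(1/\sigma_\lambda)$, and (3.17) yields

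$$d=\mathcal O(\Theta^2/\sigma_\lambda)=\mathcal O(\Theta^{-2}),\qquad B(\hat r_*,d\eta_*)=\mathcal O(\Theta^{-2}/\sigma_\lambda^2).$$

In particular, $\alpha=1+d<2$. If $|d\eta_*|\ge\hat r_*/2$, then $B(\hat r_*,d\eta_*)\ge\hat r_*^2/8\ge4^{-N}/(8\sigma_\lambda^2)$, contradicting the second estimate. So $|d\eta_*|<\hat r_*/2$.

It remains to check the new iterate $\hat v+d\Delta$. There, each $\sigma_lr_l$ differs from its value in (3.14) by $\mathcal O(\Theta^{-2})$, and $\bar r_\lambda$ lies between $\hat r_*/2$ and $3\hat r_*/2$. The coordinates $v_0$ and $y$ differ from $\hat v_0$ and $\hat y$ by $\mathcal O(\Theta^{-4})$. When $i$ is replaced by $i+1$, the two floors of level $\lambda$ exchange roles and the other floors keep theirs. Since $1.9\le\varphi\le3$, conditions (R1) and (R2) for $i+1$ follow from (3.14), and (R3) follows from (3.15). □

### 3.4. Main result.

**Theorem 3.4.** *Let $n\ge7$, let $A$ and $c$ be as in* §3.1, *and let $b$ be any $n$-vector. For every run of the* GN *Algorithm with $p^0=0$, and every $k\le2^{n-2}$, we have*

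$$\|[A^Tp^k-c]_+\|^2\ge\tfrac13\|[A^Tp^0-c]_+\|^2 \tag{3.18}$$

*and*

$$\|\nabla F_k(p^k)\|>\max\left\{\frac{\|\nabla F_0(p^0)\|}{7\sqrt n},\ 1+\|p^k\|+\|[A^Tp^k-c]_+\|\right\}. \tag{3.19}$$

*The matrix $\sum_{j\in S}A_jA_j^T$ is nonsingular at each of these iterates.*

*Proof.* The point $v^0$ is regular and $0$-ready. By Lemma 3.3, at least two steps separate an $i$-ready iterate from the $(i+1)$-ready iterate that the lemma produces. So the lemma, applied with $i\le2^{N-1}$, covers every iterate with $k\le2^N$. These iterates are regular, and nonsingularity follows from Lemma 3.1(a).

By (3.10), each such iterate $v$ has $v_0\le\omega+1/\Theta\le0.1$. Hence $f(v)\ge(2-v_0)^2\ge3.6$. Since $f(v^0)\le9.1$, this proves (3.18).

The point $v'=(1,\dots,1,0)$ satisfies all the floors, and $f(v')\le1.1$. By convexity and (3.10),

$$\|\nabla f(v)\|\ge\frac{f(v)-f(v')}{\|v-v'\|}\ge\frac{2.5}{2.05\sqrt n}.$$

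With (3.6), this gives $\|\nabla F_k(p^k)\|>M^{16}/\sqrt n$. On the other hand, $\|\nabla f(v^0)\|=6+\mathcal O(1/M)$, so $\|\nabla F_0(p^0)\|\le7M^{16}$. Also, $\|p^k\|\le3\sqrt n$ and $\|[A^Tp^k-c]_+\|\le5M^8$. This proves (3.19). □

The total encoding length of $A$ and $c$ is $L=O(n^3)$. The GN Algorithm therefore takes $2^{\Omega(L^{1/3})}$ steps on these problems, while logarithmic path-following methods solve them in polynomial time.

## 4. Consequences.

The augmented Lagrangian of $(\mathcal D)$ with multiplier vector $x$, after multiplication by $\epsilon$ and up to a constant, is

$$\tfrac12\|[\epsilon x+A^Tp-c]_+\|^2-\epsilon b^Tp .$$

For $x=0$ this is (1.2). Theorem 3.4 thus gives the following result.

**Corollary 4.1.** *Apply the method of multipliers, with or without a proximal term, to the problem of* §3.1, *starting from $x=0$ and $p=0$. Suppose that its subproblems are solved by the* GN *Algorithm, and that its inner stopping test requires $\|\nabla F_k(p^k)\|$ to be at most the right-hand side of* (3.19). *Then more than $2^{n-2}$ Newton steps precede the first multiplier update.*

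The constraints (3.1) have very different norms. Normalizing the constraints in advance does not, however, make the method polynomial.

**Corollary 4.2.** *Let $b=0$ and $\beta^k=0$. Suppose that $S$ is always the smallest or always the largest admissible set, and that $(H^k+\delta^kI)\Delta=-\nabla F_k(p^k)$ with $\delta^k\in[0,1]$. Then, for $n\ge7$, the bound* (3.18) *holds from the origin for a feasible system of $6n-6$ inequalities in $n+1$ variables whose coefficient vectors are integral and have equal maximum norms. If square roots of integers are allowed as coefficients, their Euclidean norms can be made equal instead.*

*Proof.* Introduce a variable $\pi$, and replace the $j$th inequality by the pair

$$A_j^Tp\pm\Lambda_j\pi\le c_j .$$

Let $\Lambda$ be the least integer greater than every $\|A_j\|$. Take $\Lambda_j=\Lambda$ in the first case and $\Lambda_j=(\Lambda^2-\|A_j\|^2)^{1/2}$ in the second.

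At a point with $\pi=0$, the two members of a pair are either both in $S$ or both outside it. Hence the $\pi$-component of the gradient is zero, and the Newton matrix is block diagonal with a positive last diagonal entry. So $\pi$ remains zero. On $\pi=0$, the new penalty function is twice the old one, and the iterates $p^k$ form a run of the GN Algorithm on the original system. □

Next consider regression with Huber's loss. This loss is $h(a)=a^2/2$ for $|a|\le\Gamma$ and $h(a)=\Gamma|a|-\Gamma^2/2$ otherwise. Newton's method forms its matrix from the observations whose residuals lie in the quadratic range [MaN90].

**Corollary 4.3.** *For every $n\ge7$, there is a Huber regression problem with $n$ unknowns, $6n-6$ observations, and integer data and threshold of $O(n^2)$ bits, with the following property. Newton's method from the origin, with exact line search or Armijo backtracking as in Note* 3, *does not reach a minimizer within $2^{n-2}$ steps.*

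*Proof.* For $|a|<2\Gamma$, direct calculation gives

$$h(a-\Gamma)+h(a+3\Gamma)=\tfrac12[a]_+^2+3\Gamma^2 .$$

Take $\Gamma=M^{12}$, and use these two observations with $a=A_j^Tp-c_j$ for each $j$.

Consider the corresponding run of the GN Algorithm with $b=0$ and $\beta^k=0$. By Lemma 3.1(a), $|A_j^Tp-c_j|<\Gamma$ on each segment $\{p^k+\tau\Delta\mid0\le\tau\le2\}$. The two objectives therefore differ by a constant near that segment. They yield the same Newton direction and the same Armijo step.

By Lemma 3.3, the exact step for $F_k$ lies in $(0,2)$ and ends at a regular iterate, near which $F_k$ is strictly convex. It is therefore also the unique exact step for the convex Huber objective. The two runs coincide, and (3.19) shows that the gradient does not vanish. □

## 5. Some extensions.

Theorem 3.4 leaves three natural modifications of the method open.

First, the multipliers may be updated after every Newton step, as in [Set89]. Corollary 4.1 concerns only algorithms that solve each subproblem to a prescribed tolerance.

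Second, each constraint may have its own penalty parameter, as suggested in [Tse93, §5]. Corollary 4.2 shows that setting these parameters from the norms of the constraints does not suffice. It says nothing about changing them separately during the run.

Third, the step rule may disregard (2.2) or (2.3). Our proof uses (2.3) at every turning step, so it does not cover rules that deliberately stop short of an acceptable unit step. Nor does it cover nonmonotone line searches.

We also do not know whether a comparable bound holds for Newton's method with a line search on the cubic and entropy penalties mentioned in [Tse93, Note 1].
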